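\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}

\title{No-regret Local Search in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding an exact local optimum is PLS-complete for many problems, and smoothed analysis asks whether this hardness survives a small random perturbation of the weights. The question has been open even for local Max-Cut on general graphs and for pure Nash equilibria of congestion games. In this paper, we answer it with a tool from non-convex online learning. Our algorithm draws a Brownian path of weights that ends at the given ones, and follows it by warm-started local search. The telescoping argument behind local regret then shows that the current solution is exactly locally optimal most of the time. For every local search problem with a linear objective, bounded integer features and an efficiently searchable neighborhood that does not depend on the weights, we obtain expected polynomial time under Gaussian, uniform and other perturbations of bounded variation. The argument extends to arbitrary bounded densities that can be sampled, and to high-precision minimization of smooth non-convex losses.
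\end{abstract}

\section{Introduction}
\label{sec:intro}

Local search is among the most widely used methods in optimization, and it usually stops quickly. However, computing an exact local optimum is complete for the class PLS~\cite{jpy}, even for cuts that no single vertex can improve~\cite{sy} and for pure Nash equilibria of congestion games~\cite{fpt}. The hard instances use carefully tuned weights. It is therefore natural to ask whether these problems become easy once the weights are slightly perturbed.

Smoothed analysis~\cite{st} makes this question precise, and the work on it has studied the length of improving sequences. For local Max-Cut, the flip dynamics is smoothed polynomial on graphs of logarithmic degree~\cite{et} and on complete graphs~\cite{abpw}. On general graphs it is quasi-polynomial~\cite{er}, and the best bound we know is $\phi\,n^{O(\sqrt{\log n})}$ for $n$ vertices and densities bounded by $\phi$~\cite{chen}. Network coordination games on general graphs also have a quasi-polynomial bound~\cite{bkm}. For congestion games, polynomial bounds require structural restrictions~\cite{ggm} or give only approximate equilibria~\cite{gian}. Moreover, bounding all improving sequences cannot work in general: if three vertices may flip at once, sequences of length $2^{\Omega(\sqrt n)}$ survive the perturbation~\cite{ms}.

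Non-convex online learning, on the other hand, studies descent on an objective that keeps changing. Hazan et al.~\cite{hsz} introduced the \emph{local regret}, which adds up the violations of local optimality over time. Zhuang et al.~\cite{zwyl} brought it to online meta-learning, and bounded it by charging each violation to a descent and telescoping the descents against the drift of the objective. Such a bound says that most rounds are good. It does not concern one prescribed objective, and the optimality it gives is approximate.

We show that a random perturbation removes both restrictions. Section~\ref{sec:background} recalls the telescoping argument, and Section~\ref{sec:problem} recasts exact local search as an online problem whose stream is made by the algorithm. Section~\ref{sec:algo} gives the algorithm, its expected polynomial running time, and two extensions. Section~\ref{sec:app} applies it to the problems above, and Section~\ref{sec:conc} concludes. To the best of our knowledge, this is the first smoothed polynomial algorithm for exact local optima that needs no structure of the neighborhood. It is a new algorithm, so we do not decide whether the flip dynamics itself is smoothed polynomial.

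\textbf{Notation.} Vectors are bold, and $\|\cdot\|$ is the Euclidean norm unless a subscript is given. We write $\bB_t$ for a standard Brownian motion in $\R^d$ and $G$ for a standard Gaussian variable. All problems are minimization problems. Since the inputs are real numbers, arithmetic on reals and Gaussian or uniform draws have unit cost.

\section{Background}
\label{sec:background}

\begin{algorithm}[h]
\caption{Warm-Started Descent}
\label{algo:warm}
\begin{algorithmic}[1]
\STATE \textbf{Input}: An initial solution $s_{-1}$, a descent routine $\mathcal A$
\FOR{$t=0,1,\ldots$}
\STATE Receive an objective $f_t$
\STATE Run $\mathcal A$ on $f_t$ from $s_{t-1}$, and call the result $s_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo:warm} is the scheme behind~\cite{hsz,zwyl}. Let $D_t\triangleq f_t(s_{t-1})-f_t(s_t)$ be the descent in round $t$. Regrouping the terms gives
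\begin{equation}
\sum_{t=0}^T D_t=f_0(s_{-1})-f_T(s_T)+\sum_{t=0}^{T-1}\big(f_{t+1}(s_t)-f_t(s_t)\big)~.
\label{eq:tele}
\end{equation}
Thus the total descent is at most the range of the objective plus its drift. In~\cite{zwyl}, $f_t$ is the average of the last $m$ losses, each bounded by $M$, and their Lemma~3 bounds the total descent by $4MT/m$. A large gradient forces a large descent, so few rounds have a large gradient. In~\cite{hsz}, the same identity also counts the steps of the routine $\mathcal A$.

In those works an adversary picks the stream, so every drift term is bounded by its absolute value. If the stream is a martingale, the drift terms have mean zero instead. The expected total descent is then at most the range, however long the stream is.

\section{Problem Formulation}
\label{sec:noncon}

In this section, we define the problems, explain why a direct approach fails, and introduce an online performance measure.

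An instance has a finite set $\mathcal S$ of solutions, one of which is given, and a neighborhood $N(s)\subseteq\mathcal S$ for each $s$. With weights $\bw\in\R^d$, the objective and the \emph{margin} are
\[
f(s;\bw)\triangleq c(s)+\langle\bw,\ba(s)\rangle~,\qquad
\mu(s;\bw)\triangleq\min_{s'\in N(s)}f(s';\bw)-f(s;\bw)~.
\]
Given $\bw$, we want a local optimum, that is, a solution with $\mu(s;\bw)\ge0$.

\begin{assumption}
\label{ass:inst}
$\mathcal S$, $N$, $c$ and $\ba$ do not depend on the weights. For a known $M\ge1$ and a known integer $b\ge1$:
\begin{enumerate}[label=(\alph*),topsep=1pt,itemsep=0pt]
\item Bounded: $|\mathcal S|\le2^b$, $|c(s)|\le M$ and $\|\ba(s)\|_1\le M$.
\item Integral: $\ba(s)\in\mathbb Z^d$, and $\ba(s')\ne\ba(s)$ for all $s'\in N(s)$.
\item Searchable: given $s$ and $\bx\in\R^d$, an oracle returns $\mu(s;\bx)$ and a neighbor attaining it, with ties broken by a fixed rule.
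\end{enumerate}
\end{assumption}

When $c=0$, a neighbor with the same features is never an improvement, so we delete it to meet (b). A solution without neighbors is optimal for all weights, and the algorithm can stop on meeting it. We leave this trivial case aside. Note that $\mu(s;\cdot)$ is $2M$-Lipschitz in $\|\cdot\|_\infty$.

Approximate local optima are easy to find~\cite{ops}: accepting only improvements larger than $\delta$ reaches $\mu\ge-\delta$ in a number of steps proportional to $1/\delta$. For a fixed solution and random weights, a margin in $[-\delta,0)$ is typically unlikely. Yet the solution we reach depends on $\bw$, and the search may be steered toward such a near-tie. The isolating lemma of Beier and V\"ocking~\cite{bv} excludes near-ties at the global optimum, which we cannot compute.

We therefore let the weights move along a path $\bx_t$, $t\in[0,H]$, and hold a solution $s(t)$ at each time. Our version of the local regret is the time spent away from exact local optimality:
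\[
\mathcal R(H)\triangleq\int_0^H\mathbf 1\big[\mu(s(t);\bx_t)<0\big]\,dt~.
\]
To see why it should be small, consider a random walk with $T$ steps of size $\delta$. If a solution is not locally optimal, the next step produces an improvement of order $\delta$ with constant probability. By Equation~\eqref{eq:tele}, the expected number of such rounds is of order $1/\delta$, whatever $T$ is. Meanwhile the walk only travels about $\delta\sqrt T$. Hence $T$ can be much larger than $1/\delta$ while the walk stays inside the scale of the perturbation, where the true weights look like its position at a typical time.

\section{Algorithm \& Theoretical Guarantees}
\label{sec:algo}

\subsection{Stochasticity of the Weights}

\begin{assumption}
\label{ass:noise}
The weights $w_1,\ldots,w_d$ are independent, and for a known $\phi\ge1$:
\begin{enumerate}[label=(\alph*),topsep=1pt,itemsep=0pt]
\item each $w_i$ has a density $p_i$ whose total variation as a function on $\R$ is at most $\phi$;
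\item $\PP(|w_i|>y)\le e^{2-y}$ for all $y\ge0$.
\end{enumerate}
The densities are unknown to the algorithm.
\end{assumption}

This covers adversarial weights in $[-1,1]$ plus $\mathcal N(0,\sigma^2)$ noise or uniform noise on $[-\sigma,\sigma]$, with $\sigma\le1$ and $\phi=1/\sigma$. It also covers every unimodal density on $[-1,1]$ bounded by $\phi/2$.

For $\eta\in(0,1/2]$, we set
\begin{gather}
\lambda=\ln\frac{8d}{\eta}~,\qquad r=\frac1{d\phi}~,\qquad H=\frac{r^2}{2\lambda}~,\label{eq:par}\\
R=M(\lambda+5)~,\qquad \delta=\frac{\eta H}{R}~,\qquad K=4M\sqrt{2\lambda}~,\notag\\
J=\frac{4R}{\delta}~,\qquad \Lambda=\ln\frac{8J^2}{\eta}~,\qquad k=\lceil16K^2\Lambda\rceil~,\qquad Q=\lfloor J(k+1)\rfloor~.\notag
\end{gather}
Here $r$ is the distance the path may travel, $\delta$ is the smallest improvement we accept, and $Q$ limits the oracle calls. Note that $2<\lambda\le\Lambda=O(\log(Md\phi/\eta))$ and $Q=O(M^4d^2\phi^2\Lambda^5/\eta)$.

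\begin{algorithm}[t]
\caption{Local Search along a Brownian Bridge}
\label{algo:bridge}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Weights $\bw$, the given solution $s$, $\eta\in(0,1/2]$
\STATE Draw $\tau$ uniformly from $[0,H]$ and $\bx\sim\mathcal N(\bw,\tau\bI)$, and set $t\leftarrow0$
\FOR{at most $Q$ iterations}
\STATE Call the oracle at $(s,\bx)$ to get the margin $\mu$ and a neighbor $s'$
\IF{$\mu<-\delta$}
\STATE \emph{Move}: $s\leftarrow s'$
\ELSE
\STATE \emph{Wait}: $\gamma\leftarrow\mu+2\delta$ and $t'\leftarrow t+(\gamma/K)^2$; leave the loop if $t'>\tau$
\STATE Draw $\bx\sim\mathcal N\big(\bx+\frac{t'-t}{\tau-t}(\bw-\bx),\ \frac{(t'-t)(\tau-t')}{\tau-t}\bI\big)$, and set $t\leftarrow t'$
\ENDIF
\ENDFOR
\STATE Return $s$ if $\mu(s;\bw)\ge0$, and report failure otherwise
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo:bridge} adds noise to $\bw$ and then removes it along a Brownian bridge. It waits longer when the margin is larger, as in the walk-on-spheres method~\cite{muller}. This makes its cost nearly linear in $1/\eta$, which we need for a bound in expectation. Placing an observed point at a random position of a simulated chain is an idea from Monte Carlo testing~\cite{bc}. Random-walk perturbations were used in~\cite{dln} to make the global leader change rarely.

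\subsection{Regret and Running Time Analysis}

\begin{thm}
\label{thm:main}
Under Assumptions~\ref{ass:inst} and~\ref{ass:noise}:
\begin{enumerate}[label=(\alph*),topsep=1pt]
\item Algorithm~\ref{algo:bridge} makes at most $Q+1$ oracle calls, and returns an exact local optimum with probability at least $1-10^4\eta\Lambda$.
\item Run Algorithm~\ref{algo:bridge} with $\eta=2^{-1},\ldots,2^{-b}$ until it succeeds, and use ordinary local search if it never does. This always returns an exact local optimum, and the expected number of oracle calls is
\[
O\Big(M^4d^2\phi^2\big(b+\log(Md\phi)\big)^7\Big)~.
\]
\end{enumerate}
Probabilities are over the weights and the draws of the algorithm. Each call is accompanied by $O(d)$ other operations.
\end{thm}

The proof uses three lemmas, which are proved in the Appendix. The first replaces a path that ends at the random weights by one that starts at a fixed point.

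\begin{lemma}
\label{lm:reverse}
Let Assumption~\ref{ass:noise} hold, and let $\bw$, $\bB$ and a random time $\tau\in[0,H]$ be independent. For every measurable property $\mathcal E$ of a starting point, a path and a time,
\[
\PP\big(\mathcal E(\bw-\bB_\tau,\bB,\tau)\big)\le\frac\eta2+e^2\sup_{\|\bz\|_\infty\le\lambda+3}\PP\big(\mathcal E(\bz,\bB,\tau)\big)~.
\]
\end{lemma}

The \emph{free run from $\bz$} performs the moves and waits of Algorithm~\ref{algo:bridge} forever, on the path $\bx_t=\bz+\bB_t$. Every wait has $\gamma\ge\delta$, and only finitely many moves occur at one time. So the waiting intervals $[t,t')$ partition $[0,\infty)$, and their endpoints are stopping times. Let $s(t)$ be the solution held in the interval containing $t$. An \emph{episode} is a maximal sequence of consecutive waits.

\begin{lemma}
\label{lm:moves}
Let $\|\bz\|_\infty\le\lambda+3$. With probability at least $1-3\eta/8$, we have $|f(s;\bx_t)|\le R$ for all $s\in\mathcal S$ and $t\le H$, and the free run makes at most $3R/\delta$ moves by time $H$.
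\end{lemma}

\begin{lemma}
\label{lm:waits}
Condition on the free run up to the start of an episode whose first wait has $\gamma\le4R$. This episode has more than $k$ waits with probability at most $\eta/(8J)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\bz$ with $\|\bz\|_\infty\le\lambda+3$, and consider the free run from $\bz$ together with an independent uniform $\tau\in[0,H]$.

First, we count the calls. On the event of Lemma~\ref{lm:moves}, at most $3R/\delta+1\le J$ episodes start by time $H$, and each starts with $\gamma\le2R+2\delta\le4R$. Apply Lemma~\ref{lm:waits} to each of the first $\lfloor J\rfloor$ episodes that starts with $\gamma\le4R$. A union bound gives an event $\mathcal G$ of probability at least $1-\eta/2$ on which at most $J$ moves and $Jk$ waits start by time $H$. On $\mathcal G$, there are at most $Q$ calls by that time.

Second, call a wait \emph{tight} if $\gamma<4\delta$. It lasts less than $16\delta^2/K^2$. Since $k\le17K^2\Lambda$, on $\mathcal G$ the tight waits cover a part of $[0,H]$ of length at most
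\[
Jk\cdot\frac{16\delta^2}{K^2}\le1088R\delta\Lambda=1088\,\eta\Lambda H~.
\]
Thus, the probability that $\mathcal G$ holds and $\tau$ falls in a tight wait is at most $1088\eta\Lambda$.

Third, condition on $\tau$. Let the $n$th wait start at time $t_n$ with parameter $\gamma_n$. Whether it contains $\tau$ is determined at time $t_n$. If it does, then given the past, $\bx_\tau-\bx_{t_n}$ has centered Gaussian coordinates of variance at most $(\gamma_n/K)^2$. Hence $\|\bx_\tau-\bx_{t_n}\|_\infty>\gamma_n/(4M)$ with conditional probability at most
\[
2d\,e^{-K^2/(32M^2)}=2de^{-\lambda}=\eta/4~.
\]
Otherwise the margin changes by at most $\gamma_n/2$. If the wait is not tight, the margin starts at $\gamma_n-2\delta\ge\gamma_n/2$, so $\mu(s(\tau);\bx_\tau)\ge0$. Exactly one wait contains $\tau$, so these exceptions have total probability at most $\eta/4$. Combining the three steps,
\begin{equation}
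\PP\big(\mu(s(\tau);\bx_\tau)<0,\text{ or more than $Q$ calls by time }H\big)\le\frac{3\eta}4+1088\eta\Lambda\le1089\eta\Lambda~.
\label{eq:free}
\end{equation}
In particular, $\E[\mathcal R(H)]\le1089\eta\Lambda H$.

Fourth, consider the path $\bx_t=\bw-\bB_\tau+\bB_t$. Given $\bw$ and $\tau$, it starts at a point with law $\mathcal N(\bw,\tau\bI)$, and on $[0,\tau]$ it is a Brownian bridge to $\bx_\tau=\bw$. Lines 2 and 9 sample exactly this path at the times they need. So Algorithm~\ref{algo:bridge} is the free run from $\bw-\bB_\tau$, stopped at time $\tau$ or after $Q$ calls. By Lemma~\ref{lm:reverse} and Equation~\eqref{eq:free}, it fails with probability at most $\eta/2+1089e^2\eta\Lambda\le10^4\eta\Lambda$. This proves (a).

Finally, let $Q_j$ and $\Lambda_j$ correspond to $\eta=2^{-j}$. Run $j\ge2$ takes place only if run $j-1$ fails. Ordinary local search makes at most $2^b$ calls, and takes place only if run $b$ fails. These costs are deterministic bounds, so the expected number of calls is at most
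\[
(Q_1+1)+\sum_{j=2}^b10^4\,2^{1-j}\Lambda_{j-1}(Q_j+1)+10^4\Lambda_b=O\big(b\,M^4d^2\phi^2\Lambda_b^6\big)~.
\]
As $\Lambda_b=O(b+\log(Md\phi))$, part (b) follows.
\end{proof}

\subsection{Two Extensions}

The bounds in~\cite{abpw,er,chen} allow any bounded densities, however much they oscillate. Lemma~\ref{lm:reverse} does not cover these. If the algorithm can sample from the densities, it can walk on its own samples instead.

\begin{thm}
\label{thm:sample}
Let Assumption~\ref{ass:inst} hold. Let the $w_i\in[-1,1]$ be independent with densities at most $\phi$, and suppose that we can draw fresh samples from each density. For every $\eta\in(0,1/4)$, an algorithm finds an exact local optimum with probability at least $1-4\eta$, using $O(d^4M^3\phi/\eta^4)$ oracle calls and polynomially many other operations. In every call, the $i$th weight is $w_i$ or one of the samples from its density.
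\end{thm}

Repeating this with $\eta$ halved each time gives polynomial smoothed complexity in the sense of~\cite{bv}. We do not claim a bound in expectation here.

The argument also applies to continuous losses with Lipschitz gradients and Hessians, the regularity assumed in~\cite{zwyl}. Computing stationary points of smooth functions to high precision is hard in the worst case~\cite{fghs}. After a random linear perturbation, the dependence on the precision is logarithmic.

\begin{thm}
\label{thm:smooth}
Let $\ell:\R^d\to\R$ be $\beta$-smooth and $\rho$-Hessian-Lipschitz, with $\ell(\mathbf 0)\le M$ and $\ell(\bu)\ge\|\bu\|^2/2-M$, for known $\beta,\rho,M\ge1$. Let $\bw$ satisfy Assumption~\ref{ass:noise}, and let $\eta,\epsilon\in(0,1/2]$. With probability at least $1-16\eta$, an algorithm finds a point within distance $\epsilon$ of a local minimizer of $\ell(\bu)+\langle\bw,\bu\rangle$ at which the Hessian is positive definite. It uses
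\[
\mathrm{poly}(d,\beta,\rho,M,\phi,1/\eta)\cdot\log(1/\epsilon)
\]
evaluations of the gradient and the Hessian.
\end{thm}

Both theorems are proved in the Appendix.

\section{Applications}
\label{sec:app}

In each example below, $d$, $M$ and $b$ are polynomial in the input size and the oracle runs in polynomial time. Thus, Theorem~\ref{thm:main} gives an exact solution in expected polynomial time, and Theorem~\ref{thm:sample} applies as well.

\textbf{Cuts and constraints.} For Max-Cut on a graph with $n$ vertices and edge set $E$, let $c=0$ and let $-\ba(s)$ indicate the cut edges. Then $d=M=|E|$ and $b=n$, so $O(|E|^6\phi^2(n+\log\phi)^7)$ expected calls suffice on every graph. The neighborhood may consist of single flips, swaps, or flips of any constant number of vertices, which includes the case of~\cite{ms}. Letting $-\ba(s)$ indicate the satisfied constraints covers cuts into more parts and weighted Max-SAT with clauses of any length.

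\textbf{Network coordination games.} Each edge carries a payoff matrix shared by its two players, and the weights are the matrix entries. Let $-\ba(s)$ indicate the entries selected by the profile $s$. The local optima under unilateral deviations are the pure Nash equilibria. The bound is polynomial in both the number of players and the number of strategies, on every graph.

\textbf{Congestion games.} Let $w_{e,j}$ be the cost of resource $e$ when $j$ players use it, and let $a_{e,j}(s)$ indicate that at least $j$ players use $e$. Then $f$ is Rosenthal's potential, whose local optima are the pure Nash equilibria~\cite{fpt}. If the strategies are listed, the oracle enumerates the deviations. If they are simple paths in a network, a player's best different path is found by deleting each edge of the current path in turn and computing a shortest path. On acyclic networks this works for weights of either sign, so both theorems apply. On general networks with nonnegative costs we use Theorem~\ref{thm:sample}, which never queries a negative cost.

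\textbf{Random fields.} Let $c:\{0,1\}^n\to[-M,M]$ be any efficiently computable function, with $M\ge n$, and let $\ba(s)=s$. Adding a random linear term is enough to make single-flip local optima easy to find. For example, the couplings of an Ising model may remain fully adversarial if only its external field is perturbed.

\section{Conclusion}
\label{sec:conc}

Local regret bounds rest on the fact that the total descent is at most the range of the objective plus its drift. In this work, we applied this fact to a stream with zero-mean drift that the algorithm builds around its input. Exact local optimality then holds at most times, and the perturbation makes the input look like a typical time. This gives smoothed polynomial algorithms for local Max-Cut, congestion games and every other problem satisfying Assumption~\ref{ass:inst} with polynomial parameters. We have not optimized the exponents. It remains to be seen whether arbitrary bounded densities can be handled without sampling from them, and what holds for neighborhoods that depend on the weights, such as that of Kernighan and Lin.

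\appendix
\section{Appendix}

We use the following standard bound. If $Z$ is a continuous martingale with $Z_0=0$ and quadratic variation at most $V$ by time $H$, then $\PP(\sup_{t\le H}Z_t>y)\le e^{-y^2/(2V)}$ for $y>0$. In particular,
\begin{equation}
\PP\Big(\sup_{t\le H}\|\bB_t\|_\infty>r\Big)\le2de^{-\lambda}=\eta/4~.
\label{eq:max}
\end{equation}

\subsection{Proof of Lemma~\ref{lm:reverse}}
\begin{proof}
Let $V_i(y)$ be the variation of $p_i$ on $(-\infty,y]$, and define $q_i(y)\triangleq p_i(y)+V_i(y+r)-V_i(y-r)$. Then $p_i(y+h)\le q_i(y)$ whenever $|h|\le r$. As $V_i$ is nondecreasing with total increase at most $\phi$, we have $\int q_i\le1+2r\phi=1+2/d$. Writing $p=\prod_ip_i$ and $q=\prod_iq_i$, we get $\int q\le e^2$.

By Assumption~\ref{ass:noise}(b), $\PP(\|\bw\|_\infty>\lambda+2)\le de^{-\lambda}=\eta/8$. Together with Equation~\eqref{eq:max}, this shows that the event $\mathcal F=\{\|\bw\|_\infty\le\lambda+2,\ \|\bB_\tau\|_\infty\le r\}$ fails with probability at most $\eta/2$. Now fix $(\bB,\tau)$ and substitute $\bz=\bw-\bB_\tau$ in the integral over $\bw$. Since $r\le1$,
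\begin{align*}
\PP\big(\mathcal F\text{ and }\mathcal E(\bw-\bB_\tau,\bB,\tau)\big)
&\le\E\int_{\|\bz\|_\infty\le\lambda+3}\mathbf 1[\|\bB_\tau\|_\infty\le r]\,\mathbf 1[\mathcal E(\bz,\bB,\tau)]\,p(\bz+\bB_\tau)\,d\bz\\
&\le\int_{\|\bz\|_\infty\le\lambda+3}\PP\big(\mathcal E(\bz,\bB,\tau)\big)\,q(\bz)\,d\bz~.
\end{align*}
The bound on $\int q$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:moves}}
\begin{proof}
Outside the event in Equation~\eqref{eq:max}, $\|\bx_t\|_\infty\le\lambda+4$ for all $t\le H$. Hence $|f(s;\bx_t)|\le M+M(\lambda+4)=R$.

Let $s_{\rm init}$ be the given solution, and let $D$ be the total descent of the moves made by time $H$. During a wait the solution is fixed and only the weights change. So Equation~\eqref{eq:tele} reads
\[
D=f(s_{\rm init};\bx_0)-f(s(H);\bx_H)+Z_H~,\qquad Z_t\triangleq\int_0^t\langle\ba(s(y)),d\bB_y\rangle~.
\]
The solution held during a wait is determined when that wait starts. Thus $Z$ is a continuous martingale, with quadratic variation at most $M^2H$ by time $H$, and $\PP(Z_H>Mr)\le e^{-\lambda}\le\eta/8$. Outside both exceptional events, $D\le2R+Mr\le3R$. Every move contributes more than $\delta$ to $D$.
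\end{proof}

\subsection{Proof of Lemma~\ref{lm:waits}}
\begin{proof}
We first note that for every real $y$,
\[
\tfrac12\Big(\sqrt{(1+y)_+}+\sqrt{(1-y)_+}\Big)\le1-\frac{y^2}8+\frac{y^4}8~.
\]
For $|y|\le1$, the binomial series bounds the left side by $1-y^2/8$. For $1<|y|\le3$, the left side is at most $1$ and the right side is at least $1$. For $|y|>3$, the left side is at most $y^2$ and the right side is at least $y^2$. By the symmetry of $G$, for $\kappa^2\le1/6$,
\begin{equation}
\E\sqrt{(1+\kappa G)_+}\le1-\frac{\kappa^2}8+\frac{3\kappa^4}8\le1-\frac{\kappa^2}{16}~.
\label{eq:root}
\end{equation}

Let $s$ be the solution of the episode, and let $\gamma_i$ be its margin plus $2\delta$ after $i$ waits. The episode continues as long as $\gamma_i\ge\delta$. Set $Y_i=\sqrt{\gamma_i}$ if $\gamma_0,\ldots,\gamma_i\ge\delta$, and $Y_i=0$ otherwise.

Suppose $Y_i>0$, and let $s'$ be the best neighbor at that moment. During the next wait, the weights change by an independent $\mathcal N(0,(\gamma_i/K)^2\bI)$ vector. The new margin is at most the new value of $f(s';\cdot)-f(s;\cdot)$, so
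\[
\gamma_{i+1}\le\gamma_i(1+\kappa G)~,\qquad\kappa=\frac{\|\ba(s')-\ba(s)\|}{K}~,
\]
where $G$ is standard Gaussian given the past. Assumption~\ref{ass:inst}(b) gives $\kappa\ge1/K$, and Assumption~\ref{ass:inst}(a) gives $\kappa^2\le4M^2/K^2=1/(8\lambda)\le1/6$. By Equation~\eqref{eq:root}, the conditional mean of $Y_{i+1}$ is at most $(1-\frac1{16K^2})Y_i$.

An episode with more than $k$ waits has $Y_k\ge\sqrt\delta$. By Markov's inequality, this has probability at most
\[
\sqrt{4R/\delta}\;e^{-k/(16K^2)}\le\sqrt J\,e^{-\Lambda}\le\frac{\eta}{8J}~.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
In this proof, set
\[
L=\lceil4dM/\eta\rceil~,\qquad\delta=\frac{\eta}{d\phi L^2}~,\qquad T=\Big\lceil\frac{8dM}{\delta\eta}\Big\rceil=O(d^4M^3\phi/\eta^4)~.
\]
For each $i$, draw $L-1$ samples from the density of $w_i$, and sort them together with $w_i$ into a list. Two given entries are closer than $\delta$ with probability at most $2\phi\delta$. So some list has a gap below $\delta$ with probability at most $dL^2\phi\delta=\eta$, and in that case we report failure. From now on, condition on sorted lists without such gaps. By exchangeability and independence, $\bw$ is uniform on their product.

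Consider the following Markov chain on this product, which is a birth-and-death chain in natural scale in each coordinate. Pick a coordinate uniformly. Move it to each adjacent entry of its list with probability $\delta/(2g)$, where $g\ge\delta$ is the gap to that entry, and otherwise stay. The transition matrix is symmetric, so the chain is reversible for the uniform law. The mean increment of a coordinate is zero, unless it is at an end of its list, where it is $\pm\delta/(2d)$.

The algorithm draws $\tau$ uniformly from $\{0,\ldots,T-1\}$, runs the chain for $\tau$ steps from $\bw$, and reverses the path to get $\bx_0,\ldots,\bx_\tau=\bw$. It then runs Algorithm~\ref{algo:warm} with $f_t=f(\cdot\,;\bx_t)$, where $\mathcal A$ moves to the best neighbor while the margin is below $-\delta$. It reports failure if more than $T$ moves are needed, and otherwise checks $s_\tau$. This takes $O(T)$ calls. By reversibility, we may analyze a stationary chain $\bx_0,\ldots,\bx_T$ and an independent $\tau$.

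First, at each time some coordinate is at an end with probability at most $2d/L$. So each drift term in Equation~\eqref{eq:tele} has mean at most $\frac{\delta M}{2d}\cdot\frac{2d}L$. Since $|f_t|\le2M$,
\begin{equation}
\sum_{t=0}^T\E[D_t]\le4M+\frac{T\delta M}{L}~.
\label{eq:budget}
\end{equation}
The expected number of moves is thus at most $4M/\delta+TM/L\le\eta T$, and it exceeds $T$ with probability at most $\eta$.

Second, suppose that $s_t$ has an improving neighbor $s'$ at $\bx_t$, and that no coordinate is at an end. Choose $i$ with $|a_i(s')-a_i(s_t)|\ge1$, and let $g$ be the gap in the direction of coordinate $i$ that favors $s'$. The chain takes this step with probability $\delta/(2dg)$. The margin then falls below $-g\le-\delta$, so $D_{t+1}\ge g$. Hence the conditional mean of $D_{t+1}$ is at least $\delta/(2d)$. Comparing with Equation~\eqref{eq:budget},
\[
\PP\big(\mu(s_\tau;\bx_\tau)<0\big)\le\frac{2d}L+\frac{2d}{\delta T}\Big(4M+\frac{T\delta M}L\Big)\le2\eta~.
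\]
The three failure probabilities add up to at most $4\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Keep $\lambda$ and $H$ from Equation~\eqref{eq:par}. In this proof, set
\[
R=2M+d(\lambda+4)^2~,\qquad\theta=\frac{\eta H}{280R}~,\qquad\delta=\frac{\theta^2}\rho~,\qquad T=\Big\lfloor\frac H{\delta^2}\Big\rfloor\ge\frac H{2\delta^2}~.
\]
Draw $n$ uniformly from $\{0,\ldots,T-1\}$, and let $\bx_t=\bz+\bB_{t\delta^2}$ with $\bz=\bw-\bB_{n\delta^2}$. Run Algorithm~\ref{algo:warm} from $\bu_{-1}=\mathbf 0$ on $f_t(\bu)=\ell(\bu)+\langle\bx_t,\bu\rangle$ until round $n$, where $\bx_n=\bw$. The routine $\mathcal A$ repeats the following two standard steps until neither applies:
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item If $\|\nabla f_t\|>\delta/4$, take a gradient step with step-size $1/\beta$. This lowers $f_t$ by at least $\|\nabla f_t\|^2/(2\beta)$.
\item Otherwise, if the Hessian has an eigenvalue below $-\theta$, take a step of length $\theta/\rho$ along its eigenvector, with the sign that makes the first-order term nonpositive. This lowers $f_t$ by at least $\theta^3/(2\rho^2)-\theta^3/(6\rho^2)=\delta\theta/(3\rho)$.
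\end{itemize}
In both cases the descent is at least $\delta/8$ times the length of the step, and at least $\delta^2/(32\beta)$. We report failure after more than $32\beta R/(\eta\delta^2)$ steps in total.

First, fix $\bz$ with $\|\bz\|_\infty\le\lambda+3$, and run this process up to round $T$ without the limit on steps. We have $f_t\ge-M-\|\bx_t\|^2/2$ and $\|\bu_t-\bu_{t-1}\|\le8D_t/\delta$. Since $\ell$ grows at most quadratically, induction shows that all moments of $\bu_t$ are finite. So the drift terms $\langle\bx_{t+1}-\bx_t,\bu_t\rangle$ have mean zero, and Equation~\eqref{eq:tele} gives
\[
\sum_{t=0}^T\E[D_t]\le2M+\tfrac12\E\|\bx_T\|^2\le R~.
\]
By Markov's inequality, the limit on steps is exceeded with probability at most $\eta$.

Second, call round $t$ \emph{degenerate} if the smallest eigenvalue of $\nabla^2\ell(\bu_t)$ is at most $2\theta$. This eigenvalue is at least $-\theta$, so its unit eigenvector $\bv$ satisfies $\|\nabla^2\ell(\bu_t)\bv\|\le2\theta$. Write $\Delta=\|\bu_{t+1}-\bu_t\|$. Rounds $t$ and $t+1$ both end with gradient norm at most $\delta/4$, which gives
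\[
|\langle\bv,\bx_{t+1}-\bx_t\rangle|\le\frac\delta2+|\langle\bv,\nabla\ell(\bu_{t+1})-\nabla\ell(\bu_t)\rangle|\le\frac\delta2+2\theta\Delta+\frac\rho2\Delta^2~.
\]
Given the past, the left side is at least $\delta$ with probability $\PP(|G|\ge1)\ge0.3$. The right side is at most $0.92\delta$ if $\Delta\le\theta/(5\rho)$. So with conditional probability at least $0.3$, we have $\Delta>\theta/(5\rho)$ and $D_{t+1}\ge\delta\theta/(40\rho)$. After a degenerate round, the conditional mean of $D_{t+1}$ is therefore at least $\delta\theta/(140\rho)$, and
\[
\PP(\text{round $n$ is degenerate})\le\frac{140\rho R}{\delta\theta T}\le\frac{280R\theta}H=\eta~.
\]
By Lemma~\ref{lm:reverse} with $\tau=n\delta^2$, the actual algorithm exceeds its limit or ends in a degenerate round with probability at most $\eta/2+2e^2\eta\le16\eta$.

Finally, suppose that round $n$ is not degenerate. Then $f_n$ is $\theta$-strongly convex on the ball of radius $\theta/\rho$ around $\bu_n$. Its minimizer $\bu^\star$ on this ball satisfies $\|\bu^\star-\bu_n\|\le\|\nabla f_n(\bu_n)\|/\theta\le\theta/(4\rho)$. So $\bu^\star$ is interior, and it is a local minimizer with positive definite Hessian. Within distance $\theta/(4\rho)$ of $\bu^\star$, the Hessian lies between $\theta\bI$ and $\beta\bI$, so a gradient step with step-size $1/\beta$ shrinks the distance to $\bu^\star$ by the factor $1-\theta/\beta$. Starting from $\bu_n$, we reach distance $\epsilon$ after $\lceil(\beta/\theta)\ln(1/\epsilon)\rceil$ further steps.
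\end{proof}

\end{document}
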